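# On large deviations of weighted sums of periodograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle for weighted sums of periodograms of a non-Gaussian linear process, with weights of either sign that depend on the sample size $n$. The rate function combines the rate for a weighted sum of independent exponential variables with the cost of producing a deterministic signal in the noise. The second term can be ignored for all noise distributions in the class considered if and only if the weights satisfy an uncertainty principle. Thus the tails, unlike the central limit theorem, depend on how the weights are arranged among the frequencies. For kernel estimates of the spectral density the rate is found explicitly. It can change when the number of averaged ordinates passes $\sqrt n$, and above this threshold it can depend on whether the frequency is a rational multiple of $\pi$.

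*Keywords:* Bartlett approximation; large deviations; linear process; quadratic forms; uncertainty principle.

## 1. Introduction

Let $X_t$, $t\in\mathbb Z$, be stationary, with spectral density $f_X$ and periodogram $I_X(u)=(2\pi n)^{-1}|\sum_{t=1}^n e^{itu}X_t|^2$. Put $u_j=2\pi j/n$ and $\nu=[n/2]-1$. This paper concerns the tails of
$$
S_{n,X}:=\sum_{j=1}^{\nu}b_{n,j}\frac{I_X(u_j)}{f_X(u_j)},\tag{1.1}
$$
where the $b_{n,j}$ are real weights. Sums of unnormalized periodograms are obtained by absorbing $f_X(u_j)$ into the weights. Write $b_n=\max_j|b_{n,j}|$ and $B_n^2=\sum_j b_{n,j}^2$.

For Gaussian white noise, the ratios in (1.1) are independent standard exponential r.v.'s. Giraitis and Koul [16] showed that this picture also describes the central limit theorem for a wide class of linear processes with i.i.d. noise $\{\zeta_t\}$. If $b_n/B_n\to0$, then $S_{n,X}$ is asymptotically normal, with asymptotic variance
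$$
B_n^2+\operatorname{Cum}_4(\zeta_0)\,n^{-1}\Big(\sum_j b_{n,j}\Big)^2.\tag{1.2}
$$
Neither their condition nor (1.2) changes when the weights are permuted, and the noise enters through one cumulant only. We ask whether the analogy with independent exponentials persists for deviations of order $B_n^2/b_n$, the range of Cramér's theorem, and what replaces it when it fails.

Large deviations of quadratic forms of Gaussian processes were studied by Bryc and Dembo [6], Bercu, Gamboa and Rouault [5], and Bercu, Gamboa and Lavielle [4]. For moderate deviations see Kakizawa [18]. The Gaussian theory rests on diagonalization, which does not preserve independence for other noise distributions. Djellout, Guillin and Wu [10] obtained moderate deviations for non-Gaussian linear processes, for a fixed weight function and under a logarithmic Sobolev inequality. For arbitrary weights, the Hanson–Wright inequality [20] gives upper bounds but does not identify the exponent. Its sharp Bernstein form for noise with variance proxy one appears in [21].

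The theory of nonlinear large deviations approximates exponential moments by a variational problem over product measures; see Chatterjee and Dembo [8], Basak and Mukherjee [3], Augeri [1] and Eldan [13]. In our range, the error of that approximation is in general of the same order as the exponent sought. Theorem 2.1 determines the variational term and the remaining term together.

The outcome is easiest to see for the average $\hat f(u)$ of the $m=o(n)$ periodogram ordinates nearest to $u\in(0,\pi)$. Under the assumptions below and those of Theorem 4.1, for $x>1$,
$$
-\frac1m\log P\big(\hat f(u)\ge xf_X(u)\big)\to
\begin{cases}
x-1-\log x,& x\le \tau/(\tau-1),\\[2pt]
x/\tau+\log(1-1/\tau),& x>\tau/(\tau-1).
\end{cases}\tag{1.3}
$$
If $m=o(\sqrt n)$, then $\tau=1$ and only the first line occurs. If $m/\sqrt n\to\infty$, then $\tau=\tau(u)$ is the constant (3.2), which depends on the noise distribution and on the arithmetic nature of $u$. If the same weights in (1.1) are scattered at random over the frequencies, the first line remains valid for all $x>1$ and all $m=o(n/\log^4n)$.

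**Assumptions.** The r.v.'s $\zeta_t$ are i.i.d. with mean $0$ and variance $1$. The function $\psi(s)=\log Ee^{s\zeta_0}$ is finite and, for some $\kappa<\infty$,
$$
\psi''(s)\le\kappa,\qquad s\in\mathbb R.\tag{1.4}
$$
This holds for bounded r.v.'s, for Gaussian r.v.'s, and for mixtures of two centered, possibly degenerate, Gaussian laws. The integers $m=m_n$ and the weights satisfy
$$
m\to\infty,\quad m=o(n),\quad b_n=O(1),\quad B_n^2=O(m),\quad \Big(\sum_j b_{n,j}\Big)^2=o(nm).\tag{1.5}
$$
The last condition makes the cumulant term in (1.2) of order $o(m)$. Without it, even the variance may differ from that of independent exponentials. It follows from the other conditions when $o(n)$ weights are non-zero.

Section 2 establishes the large deviation principle (LDP) for i.i.d. noise. Section 3 gives the criterion for the rate to be that of independent exponentials, and computes the rate for kernel weights. Section 4 transfers the results to linear processes.

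In what follows, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $\zeta=(\zeta_1,\dots,\zeta_n)$ and $\rho=(m/n)^{1/2}$. The Legendre transform of $\psi$ is $\psi^*$. For $v\in\mathbb R^n$, put
$$
\Psi(v)=\sum_t\psi(v_t),\qquad \Psi^*(v)=\sum_t\psi^*(v_t),
$$
and let $\psi'$ act on vectors coordinatewise. By (1.4), $\kappa\ge1$ and $\Psi^*(v)\ge|v|^2/(2\kappa)$. The Hanson–Wright inequality [20] states that, for real symmetric $N$ and some $c=c(\kappa)>0$,
$$
P\big(|\langle N\zeta,\zeta\rangle-\operatorname{tr}N|>s\big)\le2\exp\big\{-c\min\big(s^2/\|N\|_F^2,\ s/\|N\|\big)\big\}.\tag{1.6}
$$
Every LDP below has speed $m$.

## 2. Large deviations of $S_{n,\zeta}$

For $v\in\mathbb R^n$, let
$$
S_n(v):=\sum_{j=1}^\nu \frac{b_{n,j}}n\Big|\sum_{t=1}^ne^{itu_j}v_t\Big|^2=\tfrac12\langle\Gamma v,v\rangle,\qquad
\Gamma_{ts}:=\frac2n\sum_{j=1}^\nu b_{n,j}\cos((t-s)u_j).
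$$
Then $S_{n,\zeta}=S_n(\zeta)$ has mean $\sum_jb_{n,j}$. We study
$$
T_n:=m^{-1}\Big(S_{n,\zeta}-\sum_jb_{n,j}\Big).
$$
The matrix $\Gamma$ has eigenvalue $b_{n,j}$ on the plane of sinusoids of frequency $u_j$, and vanishes on the orthogonal complement of these planes. By (1.5), $\|\Gamma\|=O(1)$, each column has norm $(2B_n^2/n)^{1/2}=O(\rho)$, and $\Gamma_{tt}=o(\rho)$.

To have a limiting rate, suppose that
$$
\begin{gathered}
\max(0,\max_jb_{n,j})\to\beta_+,\qquad \min(0,\min_jb_{n,j})\to\beta_-,\\
\Lambda_n(\theta):=\frac1m\sum_j\{-\log(1-\theta b_{n,j})-\theta b_{n,j}\}\to\Lambda(\theta),\qquad\theta\in\Theta,
\end{gathered}\tag{2.1}
$$
where $\Theta=\{\theta:\theta\beta_+<1,\ \theta\beta_-<1\}$. For large $n$, the $\Lambda_n''$ are uniformly bounded on each compact subset of $\Theta$. Hence $\Lambda$ is convex and continuously differentiable, and $\Lambda_n'\to\Lambda'$. Put
$$
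\Lambda^*(z):=\sup_{\theta\in\Theta}\{\theta z-\Lambda(\theta)\},\qquad
J_n(y):=\inf\{\Psi^*(v)/m:\ S_n(v)=my\}.
$$
Suppose also that $J_n$ epi-converges to a function $J$:
$$
\liminf J_n(y_n)\ge J(y)\ \text{ for all }y_n\to y,\qquad J_n(y_n)\to J(y)\ \text{ for some }y_n\to y.\tag{2.2}
$$

These assumptions only select a subsequence. Every subsequence has a further one along which (2.1) and (2.2) hold, by the Arzelà–Ascoli theorem and the sequential compactness of epi-convergence [9, Theorem 8.5]. The limit $J$ is lower semicontinuous and $J(0)=0$. Since $|S_n(v)|\le\kappa b_n\Psi^*(v)$, both $J_n(y)$ and $J(y)$ are at least $c|y|$ for some $c>0$.

**Theorem 2.1.** *Assume (1.4), (1.5), (2.1) and (2.2). Then $T_n$ satisfies the LDP with the good rate function*
$$
W(x)=\inf_{y\in\mathbb R}\{\Lambda^*(x-y)+J(y)\}.\tag{2.3}
$$

Thus a large deviation is shared between a signal $v$, whose cost depends on the whole noise distribution, and a remainder that behaves as if the noise were Gaussian. A comparable division into a localized part and a dispersed part occurs in Chatterjee's work [7] on the nonlinear Schrödinger equation.

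**Proof.** We use Lemmas 2.2 and 2.3, which are proved below.

*Upper bound.* Let $\mathcal C\subset\mathbb R$ be closed and non-empty. Take a finite set $\Theta_0\subset\Theta$ containing $0$ and numbers of both signs. Put
$$
\Lambda_0^*(z)=\max_{\theta\in\Theta_0}\{\theta z-\Lambda(\theta)\},\qquad
k_n=\inf_{x\in\mathcal C,\,y\in\mathbb R}\{\Lambda_0^*(x-y)+J_n(y)\}.
$$
By Lemma 2.2, on $\Omega_n\cap\{T_n\in\mathcal C\}$ one of $e^{o(m)}$ positive r.v.'s of mean one is at least $e^{m(k_n-\alpha)}$. Apply Markov's inequality, and let $M\to\infty$ and $\alpha\to0$. This gives
$$
\limsup m^{-1}\log P(T_n\in\mathcal C)\le-\liminf k_n .
$$

The function $\Lambda_0^*$ is continuous and tends to infinity at $\pm\infty$, and $J_n(y)\ge c|y|$. So near-minimizers in $k_n$ are bounded, and (2.2) yields
$$
\liminf k_n\ge\inf_{x\in\mathcal C,\,y}\{\Lambda_0^*(x-y)+J(y)\}.
$$
Let $\Theta_0$ increase to a dense subset of $\Theta$. The functions in braces have compact level sets in $\mathbb R^2$ and increase to $\Lambda^*(x-y)+J(y)$. Their infima therefore increase to $\inf_{\mathcal C}W$. The same compactness shows that $W$ has compact level sets.

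*Lower bound.* Let $J(y)$ and $\Lambda^*(z)$ be finite. We must show that $T_n$ falls in any given neighborhood of $y+z$ with probability at least $\exp\{-m(J(y)+\Lambda^*(z))-o(m)\}$. If $z=\Lambda'(\theta)$ for some $\theta\in\Theta$, this is Lemma 2.3 with $r=0$.

Otherwise we may assume that $z_\theta:=z-\Lambda'(\theta)>0$ throughout $\Theta$, the opposite case being symmetric. For $\theta\ge0$ we have $z_\theta\le z$ and
$$
0\le\theta\Lambda'(\theta)-\Lambda(\theta)\le\Lambda^*(z)-\theta z_\theta .
$$
If $\beta_+>0$, apply Lemma 2.3 with $\beta=\beta_+$ and $r=z_\theta/\beta_+$, and let $\theta\uparrow1/\beta_+$. If $\beta_+=0$, the display shows that $z_\theta\to0$ as $\theta\to\infty$, so we apply the lemma with $r=0$ and large $\theta$. ∎

Both bounds use a triangular factorization, which allows the noise to be tilted one coordinate at a time.

**Lemma 2.1.** *Fix $\theta\in\Theta$. For large $n$, write $I-\theta\Gamma=R^{\mathsf T}R$, with $R$ lower triangular with positive diagonal. Write*
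$$
R=I-L-\Delta,\qquad R^{-1}=I+G+\Delta',
$$
*where $L,G$ are strictly lower triangular and $\Delta,\Delta'$ are diagonal. Then $\|R\|+\|R^{-1}\|=O(1)$ and $\|\Delta\|+\|\Delta'\|=o(\rho)$. All rows and columns of $L$ and $G$ have norm $O(\rho)$, uniformly. Moreover,*
$$
\operatorname{tr}\Delta=\theta\sum_jb_{n,j}+m\Lambda(\theta)+o(m),\qquad
\tfrac12\|G\|_F^2=m\{\theta\Lambda'(\theta)-\Lambda(\theta)\}+o(m).\tag{2.4}
$$

**Proof.** The eigenvalues of $I-\theta\Gamma$ stay in a compact subset of $(0,\infty)$, which bounds $\|R\|$ and $\|R^{-1}\|$. The matrix $R-R^{-\mathsf T}=-\theta R^{-\mathsf T}\Gamma$ has columns of norm $O(\rho)$. Its parts below and above the diagonal are $-L$ and $-G^{\mathsf T}$. This bounds the columns of $L$ and the rows of $G$.

Next, $R_{tt}^2+\sum_sL_{st}^2=1-\theta\Gamma_{tt}$ gives $R_{tt}=1+o(\rho)$, uniformly in $t$. The identities $I-R=(R^{-1}-I)R$ and $R^{-1}-I=R^{-1}(I-R)$ now bound the rows of $L$ and the columns of $G$.

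Since $n\rho^2=m$, Taylor's formula gives
$$
\operatorname{tr}\Delta=-\log\det R+o(m),\qquad \sum_t(R_{tt}^{-2}-1)=-2\log\det R+o(m).
$$
Finally, $\det R=\prod_j(1-\theta b_{n,j})$ and
$$
\|G\|_F^2+\sum_tR_{tt}^{-2}=\operatorname{tr}(I-\theta\Gamma)^{-1}=n+2\sum_j\frac{\theta b_{n,j}}{1-\theta b_{n,j}}.
$$
These relations imply (2.4). ∎

The next lemma is the main step. It shows that the signal can be chosen from a list of $e^{o(m)}$ candidates. The proof combines an increment argument in the style of Frieze and Kannan [15] with a Kraft type bound on likelihood ratios, as used by Barron and Cover [2].

**Lemma 2.2.** *Let $\Theta_0\subset\Theta$ be finite, and let $M\ge1$ and $\alpha>0$. There exist*

- *non-random sets $\mathcal M_n\subset\mathbb R^n$ of cardinality $e^{o(m)}$,*
- *positive r.v.'s $Z_{\mu,\theta}$ of mean one, for $\mu\in\mathcal M_n$ and $\theta\in\Theta_0$,*
- *events $\Omega_n$ with $P(\Omega_n^c)\le e^{-Mm+o(m)}$,*

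*with the following property. For large $n$, at each point of $\Omega_n$ there is $\mu\in\mathcal M_n$ such that $v=\psi'(\mu)$ satisfies*
$$
\log Z_{\mu,\theta}\ge\Psi^*(v)+\theta\{mT_n-S_n(v)\}-m\Lambda(\theta)-\alpha m,\qquad\theta\in\Theta_0.\tag{2.5}
$$

**Proof.** Let $\gamma\in(0,1)$ be small. Choose $\delta\in(0,1)$ such that $\psi''\le1+\gamma$ on $[-2\delta,2\delta]$, and put $\varepsilon=\gamma\delta$. Constants $C$ may depend on $M$ and $\Theta_0$, but not on $\gamma$, $\delta$ or $n$. Write $L_\theta,\Delta_\theta$ for the matrices of Lemma 2.1.

For $\mu\in\mathbb R^n$, define
$$
\bar v(\mu)=\psi'(\mu)+\gamma\mu,\qquad\eta(\mu)=\zeta-\bar v(\mu),\qquad
\ell(\mu)=\langle\mu,\zeta\rangle-\Psi(\mu)-\gamma|\mu|^2/2 .
$$
The gradient of $\ell$ is $\eta$, and $\psi''+\gamma\le2\kappa$. Hence
$$
\ell(\mu+z)\ge\ell(\mu)+\langle z,\eta(\mu)\rangle-\kappa|z|^2.\tag{2.6}
$$
With $H=L_\theta\eta(\mu)$, set
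$$
Z_{\mu,\theta}=\exp\{\langle\mu+H,\zeta\rangle-\Psi(\mu+H)\}.
$$
For non-random $\mu$, the coordinate $H_t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. Successive conditioning gives $EZ_{\mu,\theta}=1$.

*Step 1. The candidates.* A move of price $p$ in direction $z\neq0$ replaces $\mu$ by $\mu\pm(p/\kappa)^{1/2}z/|z|$. We allow two kinds.

- A move of the first kind has price $\varepsilon^2/\rho^2$. Its direction is a row of some $L_\theta$, $\theta\in\Theta_0$.
- A move of the second kind has price $\varepsilon^2m$. Its direction is $\mu$ or $\Gamma\bar v(\mu)$.

The available moves do not depend on $\zeta$. For a point $\mu$ reachable from $0$, let $p(\mu)$ be the least total price of reaching it.

Consider a path with $k$ moves of the second kind. Each of these is one of at most four possibilities. Moves of the first kind are translations, so in each of the $k+1$ remaining stretches only their multiplicities matter. For fixed $s>0$, it follows that
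$$
\sum_\mu e^{-sp(\mu)}\le\sum_{k\ge0}\big(4e^{-s\varepsilon^2m}\big)^kD_n^{k+1},\qquad
D_n=\big(1-e^{-s\varepsilon^2n/m}\big)^{-2n|\Theta_0|}.
$$
Since $n/m\to\infty$, we have $ne^{-s\varepsilon^2n/m}=o(m)$, and so $D_n=e^{o(m)}$. Therefore
$$
\sum_\mu e^{-sp(\mu)}\le e^{o(m)}\qquad\text{for every }s>0.\tag{2.7}
$$
Let $\mathcal M_n=\{\mu:p(\mu)\le2Mm\}$. Its cardinality is at most $e^{2sMm+o(m)}$ for every $s>0$, and hence is $e^{o(m)}$.

Let $\Omega_n$ be the event on which
$$
\langle\mu,\zeta\rangle-\Psi(\mu)\le Mm+p(\mu)/2\quad\text{for all reachable }\mu,\tag{2.8}
$$
and, for all $\theta\in\Theta_0$,
$$
|\zeta|^2\le2n,\qquad|L_\theta\zeta|^2\le Cm,\qquad|\langle\Delta_\theta\zeta,\zeta\rangle-\operatorname{tr}\Delta_\theta|\le\varepsilon m.\tag{2.9}
$$
By Markov's inequality and (2.7), (2.8) fails with probability at most $e^{-Mm+o(m)}$. By (1.6) and Lemma 2.1, the same is true of (2.9) when $C$ is large enough.

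*Step 2. Choice of $\mu$.* Fix a point of $\Omega_n$. Starting from $0$, keep making moves that increase $\ell$ by at least their price. If a total price $p$ has been paid on reaching $\mu$, then (2.8) gives
$$
p\le\ell(\mu)\le Mm+p/2-\gamma|\mu|^2/2.
$$
The procedure therefore stops, at some $\mu\in\mathcal M_n$ with $\ell(\mu)\le2Mm$ and $\gamma|\mu|^2\le4Mm$.

At this point, (2.6) implies $|\langle z,\eta\rangle|\le2(\kappa p)^{1/2}|z|$ for every allowed direction $z$ of price $p$. Hence
$$
\max_t|(L_\theta\eta)_t|\le C\varepsilon,\qquad
|\langle\mu,\eta\rangle|\le C\sqrt\gamma\,m,\qquad
|\langle\Gamma\bar v,\eta\rangle|\le C\varepsilon\sqrt m\,|\bar v|.\tag{2.10}
$$
Put $v=\psi'(\mu)$, so that $\Psi^*(v)=\langle\mu,v\rangle-\Psi(\mu)$. Then
$$
\ell(\mu)=\Psi^*(v)+\gamma|\mu|^2/2+\langle\mu,\eta\rangle\ge\Psi^*(v)-C\sqrt\gamma\,m.\tag{2.11}
$$
It follows that $|v|^2\le Cm$. Also $|\bar v-v|^2=\gamma^2|\mu|^2\le C\gamma m$, so $|\bar v|^2\le Cm$. Expanding $S_n(\bar v+\eta)$ and using (2.10), we obtain
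$$
|S_n(\zeta)-S_n(v)-S_n(\eta)|\le C\sqrt\gamma\,m.\tag{2.12}
$$

*Step 3. Proof of (2.5).* Fix $\theta\in\Theta_0$. By (2.9), $|H|^2\le Cm$. By (2.10), $\max_t|H_t|\le C\gamma\delta\le\delta$ when $\gamma$ is small. At most $4Mm/(\gamma\delta^2)$ indices have $|\mu_t|>\delta$, so these contribute at most $C\gamma m$ to $|H|^2$. At every other index, $\psi''\le1+\gamma$ between $\mu_t$ and $\mu_t+H_t$. Taylor's formula gives
$$
\log Z_{\mu,\theta}\ge\ell(\mu+H)\ge\ell(\mu)+\langle H,\eta\rangle-\tfrac12|H|^2-C\gamma m.\tag{2.13}
$$

Write $\Delta=\Delta_\theta$. Since $2\theta S_n(\eta)=|\eta|^2-|\eta-H-\Delta\eta|^2$, we have
$$
\langle H,\eta\rangle-\tfrac12|H|^2=\theta S_n(\eta)-\langle\Delta\eta,\eta\rangle+\langle\Delta\eta,H\rangle+\tfrac12|\Delta\eta|^2 .
$$
Uniformly on $\Omega_n$, both $|\Delta\zeta|$ and $|\Delta\eta|$ are $o(\sqrt m)$. So the last two terms are $o(m)$, and $\langle\Delta\eta,\eta\rangle=\langle\Delta\zeta,\zeta\rangle+o(m)$. By (2.9) and (2.4),
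$$
\langle H,\eta\rangle-\tfrac12|H|^2\ge\theta\Big(S_n(\eta)-\sum_jb_{n,j}\Big)-m\Lambda(\theta)-\varepsilon m-o(m).
$$
Together with (2.11)–(2.13), this gives (2.5) with error $C\sqrt\gamma\,m+o(m)$. It remains to take $\gamma$ small enough. ∎

The lower bound comes from a predictable change of measure, a standard device; see Dupuis and Ellis [12].

**Lemma 2.3.** *Let $J(y)<\infty$, $\theta\in\Theta$, $\beta\in\{\beta_+,\beta_-\}$ and $r\ge0$, with $r=0$ if $\beta=0$. Then, for every $\alpha>0$,*
$$
\liminf\frac1m\log P\big(|T_n-y-\Lambda'(\theta)-r\beta|<\alpha\big)\ge-\{J(y)+\theta\Lambda'(\theta)-\Lambda(\theta)+r\}.
$$

**Proof.** By (2.2), choose $\bar v\in\mathbb R^n$ with $S_n(\bar v)/m\to y$ and $\Psi^*(\bar v)/m\to J(y)$. For $\gamma\in(0,1)$, solve $\psi'(\mu)+\gamma\mu=\bar v$ and put $v=\psi'(\mu)$. Then
$$
\Psi^*(\bar v)\ge\langle\mu,\bar v\rangle-\Psi(\mu)=\Psi^*(v)+\gamma|\mu|^2 .
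$$
Hence $|\bar v|^2\le Cm$ and $|v-\bar v|^2\le C\gamma m$, with $C$ independent of $\gamma$. Fix $\gamma$ so small that $|S_n(v)/m-y|<\alpha/2$ for large $n$. From now on $|\mu|^2=O(m)$.

If $r=0$, put $w=0$. Otherwise choose $j=j_n$ with $b_{n,j}\to\beta$. In the plane of sinusoids of frequency $u_j$, choose $w$ with
$$
|w|^2=2rm,\qquad\langle w,v\rangle=0,\qquad\langle w,\mu\rangle\le0 .
$$
In both cases $\max_t|w_t|=O(\rho)$ and $S_n(v+w)=S_n(v)+r\beta m+o(m)$.

Define recursively
$$
h_t=w_t+\sum_{s<t}G_{ts}\xi_s,\qquad\lambda_t=\mu_t+h_t,\qquad\xi_t=\zeta_t-\psi'(\lambda_t).
$$
Let $\tilde P$ have density $\exp\{\langle\lambda,\zeta\rangle-\Psi(\lambda)\}$ with respect to $P$. Under $\tilde P$, the $\xi_t$ are martingale differences with conditional variances $\psi''(\lambda_t)$. Their conditional moment generating functions are at most $e^{\kappa s^2/2}$, by (1.4). In particular, $\tilde Eh_t=w_t$ and $\tilde Eh_t^4=O(\rho^4)$, uniformly in $t$.

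Put $\omega_t=\min(1,|\mu_t|+|h_t|)$, so that $\sum_t\tilde E\omega_t^2=O(m)$. We have $|\psi''(s)-1|\le C\min(1,|s|)$. The Cauchy–Schwarz inequality gives
$$
\sum_t\tilde E\,\omega_th_t^2=O(m\rho)=o(m),\qquad\sum_t\tilde E|\psi''(\lambda_t)-1|=O(m/\rho).\tag{2.14}
$$

*The value of $T_n$ under $\tilde P$.* Since $|\psi'(\lambda_t)-v_t-h_t|\le C\omega_t|h_t|$ and $\|\Delta'\|=o(\rho)$,
$$
\zeta=v+w+R^{-1}\xi+e,\qquad\tilde E|e|^2=o(m).
$$
Also $\tilde E|\Gamma R^{-1}\xi|^2=O(m)$, and $\langle\Gamma(v+w),R^{-1}\xi\rangle$ has mean zero and variance $O(m)$. Therefore
$$
S_n(\zeta)=S_n(v+w)+\tfrac12\langle N\xi,\xi\rangle+o_{\tilde P}(m),\qquad N=R^{-\mathsf T}\Gamma R^{-1}.
$$

The difference $\langle N\xi,\xi\rangle-\sum_tN_{tt}\psi''(\lambda_t)$ is a sum of martingale differences with variance $O(\|N\|_F^2)=O(m)$. The columns of $\Gamma$ and of $R^{-1}-I$ have norm $O(\rho)$, so $N_{tt}=\Gamma_{tt}+O(\rho^2)=o(\rho)$. By (2.14), $\langle N\xi,\xi\rangle=\operatorname{tr}N+o_{\tilde P}(m)$. Finally,
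$$
\tfrac12\operatorname{tr}N=\sum_j\frac{b_{n,j}}{1-\theta b_{n,j}}=\sum_jb_{n,j}+m\Lambda_n'(\theta).
$$
Thus the event $\mathcal A_n$ in the statement of the lemma satisfies $\tilde P(\mathcal A_n)\to1$.

*The relative entropy.* Put $g(s)=s\psi'(s)-\psi(s)$. The relative entropy of $\tilde P$ with respect to $P$ is $\mathcal H=\sum_t\tilde Eg(\lambda_t)$, and $\sum_tg(\mu_t)=\Psi^*(v)$. Since $g'(s)=s\psi''(s)$,
$$
|g(\lambda_t)-g(\mu_t)-\mu_th_t-h_t^2/2|\le C\omega_t(|\mu_th_t|+h_t^2).
$$
The right side has total expectation $o(m)$, by (2.14), the Cauchy–Schwarz inequality and $|\mu|^2=O(m)$. By (2.14) and the column bound for $G$,
$$
\tilde E|h|^2=2rm+\sum_{t,s}G_{ts}^2\,\tilde E\psi''(\lambda_s)=2rm+\|G\|_F^2+o(m).
$$
Using $\langle\mu,w\rangle\le0$ and (2.4), we get
$$
\mathcal H\le m\{J(y)+r+\theta\Lambda'(\theta)-\Lambda(\theta)\}+o(m).
$$
The entropy inequality $\tilde P(\mathcal A_n)\log(1/P(\mathcal A_n))\le\mathcal H+\log2$ completes the proof. ∎

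## 3. Dependence of the rate on the weights

Define
$$
U_n^2:=\max_z|\Gamma z|^2=\max_z\ \frac2n\sum_{j=1}^\nu b_{n,j}^2\Big|\sum_{t=1}^ne^{itu_j}z_t\Big|^2,
$$
where $z$ ranges over unit vectors with at most $m$ non-zero coordinates. The condition $U_n\to0$ says that a signal carried by $m$ time points has negligible energy at the weighted frequencies. It is an uncertainty principle of the kind studied by Donoho and Stark [11].

**Theorem 3.1.** *Assume (1.5) and (2.1). The following are equivalent.*

*(a) $U_n\to0$.*

*(b) For every noise distribution satisfying (1.4), $T_n$ satisfies the LDP with rate $\Lambda^*$.*

*Both hold if $m=o(\sqrt n)$. In addition, if the noise satisfies $\psi(s)\le s^2/2$ for all $s$, then $T_n$ satisfies the LDP with rate $\Lambda^*$ whether or not (a) holds.*

The last assertion covers Gaussian noise. So $\Lambda^*$ is indeed the rate for the weighted sum of independent exponentials.

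**Proof.** It suffices to consider subsequences along which (2.2) holds. Since $J(0)=0$, we always have $W\le\Lambda^*$. The reverse inequality follows from (2.3) if
$$
J(y)\ge\theta y,\qquad\theta\in\Theta,\ y\in\mathbb R.\tag{3.1}
$$
For $\theta\in\Theta$ and large $n$, we have $\theta S_n(v)\le|v|^2/2$ for all $v$. If $\psi(s)\le s^2/2$, then $\Psi^*(v)\ge|v|^2/2$, and (3.1) follows.

Assume (a), and let $\Psi^*(v)=O(m)$. Given $\varepsilon>0$, choose $\delta>0$ such that $s^2/2\le(1+\varepsilon)\psi^*(s)$ for $|s|\le\delta$. Write $v=v'+v''$, where $v''$ retains the coordinates of modulus greater than $\delta$. There are $O(m)$ of these, so (a) gives $|\Gamma v''|=o(\sqrt m)$. Hence
$$
\theta S_n(v)=\theta S_n(v')+o(m)\le(1+\varepsilon)\Psi^*(v)+o(m).
$$
This proves (3.1), and therefore (b). The column bound for $\Gamma$ gives $U_n^2\le2mB_n^2/n$, so (a) holds when $m=o(\sqrt n)$.

Conversely, suppose that $U_n\ge c>0$ along a subsequence, and let $z$ attain the maximum. Choose $a>0$ such that $\Lambda^*(y)>2$ whenever $|y|\ge ac$. Put
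$$
z'=\Gamma z/|\Gamma z|,\qquad v_\pm=\sqrt m\,(az\pm z').
$$
Then $S_n(v_+)-S_n(v_-)=2amU_n$. So one of the two vectors has $|S_n(v_\pm)|\ge acm$.

Take the noise law $(1-p)\delta_0+p\,\mathcal N(0,1/p)$, for which $\psi(s)=\log(1-p+pe^{s^2/(2p)})$. Put $s_p=(2p\log(1/p))^{1/2}$. Jensen's inequality gives $\psi(s)\ge s^2/2$. Dropping the term $1-p$ then shows that $\psi(s)\ge(|s|-s_p)_+^2/(2p)$. Consequently,
$$
\psi^*(s)\le\min\{s^2/2,\ s_p|s|+ps^2/2\}.
$$
By convexity and $\sum_t|z_t|\le\sqrt m$,
$$
\Psi^*(v_\pm)\le\tfrac12\Psi^*(2a\sqrt m\,z)+\tfrac12\Psi^*(\pm2\sqrt m\,z')\le(as_p+pa^2+1)m\le2m
$$
for a small fixed $p$. Along a further subsequence we obtain $y$ with $|y|\ge ac$ and
$$
W(y)\le J(y)\le2<\Lambda^*(y).
$$
Rate functions are unique, so (b) fails. ∎

We next compute $W$ for kernel weights. Let $u\in[0,\pi)$ and
$$
b_{n,j}=K\Big(\frac{n(u_j-u)}{2\pi m}\Big).
$$
Here $K$ is Riemann integrable, compactly supported and continuous at $0$, with $0\le K\le K(0)=1$. If $m\to\infty$ and $m=o(n)$, then (1.5) and (2.1) hold with $\Theta=(-\infty,1)$ and
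$$
\Lambda(\theta)=\int\{-\log(1-\theta K(s))-\theta K(s)\}\,ds .
$$
The integral is over $\mathbb R$ if $u>0$, and over $(0,\infty)$ if $u=0$.

Put $c_t=\sqrt2\cos(tu+\phi)$ if $u>0$, and $c_t=1$ if $u=0$. Define
$$
F_\phi(a):=\lim_{N\to\infty}\frac1N\sum_{t=1}^N\psi(ac_t),\qquad
\tau(u):=\sup_{a\ne0,\ \phi}\frac{2F_\phi(a)}{a^2}.\tag{3.2}
$$
The limit exists by periodicity or by equidistribution. The mean value of $c_t^2$ is one, so $1\le\tau(u)\le\tau(0)\le\kappa$.

**Theorem 3.2.** *Assume (1.4), $m\to\infty$ and $m=o(n)$, and take the kernel weights above. If $m=o(\sqrt n)$, then $T_n$ satisfies the LDP with rate $\Lambda^*$. If $m/\sqrt n\to\infty$, then it satisfies the LDP with rate*
$$
W(x)=\sup_{\theta<1/\tau(u)}\{\theta x-\Lambda(\theta)\}.\tag{3.3}
$$

**Proof.** The first claim is contained in Theorem 3.1. For the second, write $\tau=\tau(u)$. We shall verify (2.2) with $J(y)=y/\tau$ for $y\ge0$. For $y<0$, clearly $J_n(y)=J(y)=\infty$.

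Granting this, (2.3) is convex and lower semicontinuous. Its Legendre transform equals $\Lambda(\theta)$ for $\theta<1/\tau$ and $+\infty$ for $\theta>1/\tau$. Convex duality then gives (3.3).

*Lower bound for $J_n$.* Fix $\tau'>\tau$. We claim that, for large $n$,
$$
\Psi(h)\le\tau'|h|^2/2\qquad\text{for all $h$ in the range of }\Gamma.\tag{3.4}
$$
For $u=0$ this follows from the definition of $\tau$. For $u>0$, write $h_t=\sqrt2\operatorname{Re}z_t$, where $z_t$ is a combination of the $e^{itu_j}$ with $|u_j-u|=O(m/n)$. Then $z$ has period $n$ and $\sum_{t=1}^n|z_t|^2=|h|^2$. For fixed $k$, Parseval's identity gives, uniformly in $h$,
$$
\sum_{t=1}^n|z_{t+k}-e^{iku}z_t|^2=o(1)|h|^2 .
$$
Since $|\psi(a)-\psi(b)|\le\kappa|a-b|(|a|+|b|)$, it follows that, for fixed $N$,
$$
\Psi(h)=\sum_{t=1}^n\frac1N\sum_{k=1}^N\psi\big(\sqrt2\operatorname{Re}(e^{iku}z_t)\big)+o(1)|h|^2 .
$$
The functions $s\mapsto a^{-2}\psi(a\sqrt2\cos(s+\phi))$ are uniformly bounded and uniformly Lipschitz. So the convergence in (3.2), after division by $a^2$, is uniform in $a$ and $\phi$. Taking $N$ large proves (3.4).

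Now apply (3.4) to $h=\Gamma v/\tau'$. As $0\le\Gamma\le I$,
$$
\Psi^*(v)\ge\frac{\langle\Gamma v,v\rangle}{\tau'}-\frac{|\Gamma v|^2}{2\tau'}\ge\frac{S_n(v)}{\tau'} .
$$
Thus $J_n(y)\ge y/\tau'$ for all $y\ge0$ and all large $n$.

*Upper bound for $J_n$.* Fix $y>0$ and $0<\tau'<\tau$. Choose $a$ and $\phi$ such that $F=F_\phi$ satisfies $F(a)>\tau'a^2/2$. With $q=F'(a)$,
$$
0\le aq-F(a)<aq-\tau'a^2/2\le q^2/(2\tau').\tag{3.5}
$$
Take $s>2y/q^2$ and $l=[sm]$. Let $c\in\mathbb R^n$ have coordinates $c_t$ for $t\le l$ and $0$ afterwards, and put $v=\psi'(ac)$. Then
$$
|c|^2=l+o(m),\qquad\langle v,c\rangle=lq+o(m),\qquad\Psi^*(v)=l\{aq-F(a)\}+o(m).
$$

We claim that $|\Gamma c-c|^2=o(m)$. For $0<|x|\le\pi$ we have $|\sum_{t\le l}e^{itx}|\le\pi/|x|$. So the Fourier frequencies at distance more than $\delta m/n$ from $\pm u$ contribute $O(n/(\delta m))$ to $|c|^2$. This is $o(m)$, because $m/\sqrt n\to\infty$. At the remaining frequencies, the eigenvalues of $\Gamma$ are close to $1$ when $\delta$ is small. The one exception is frequency zero when $u=0$, and it contributes $l^2/n=o(m)$. The claim follows.

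The Cauchy–Schwarz inequality for the non-negative form $\Gamma$ now gives
$$
2S_n(v)\ge\frac{\langle\Gamma v,c\rangle^2}{\langle\Gamma c,c\rangle}=lq^2+o(m),
$$
which exceeds $2my$ for large $n$. Scale $v$ down until $S_n(v)=my$. This does not increase $\Psi^*(v)$. Letting $s\downarrow2y/q^2$ and using (3.5), we obtain $\limsup J_n(y)\le y/\tau'$. Let $\tau'\uparrow\tau$ to finish. ∎

## 4. The case of a linear process

Let
$$
X_t=\sum_{k\ge0}a_k\zeta_{t-k},\qquad\sum_ka_k^2<\infty,\qquad A(x)=\sum_{k\ge0}a_ke^{ikx},
$$
so that $f_X=|A|^2/(2\pi)$. The Bartlett approximation of $S_{n,X}$ by $S_{n,\zeta}$ is controlled in mean square in [16]. We need it on the exponential scale.

**Theorem 4.1.** *Assume (1.4), (1.5) and one of the following conditions.*

*(i) $A$ is continuous and has no zeros.*

*(ii) $A$ is continuously differentiable on $(0,2\pi)$, the weights satisfy $\sum_j|b_{n,j}|/j\to0$, and, for some $|d|<1/2$ and $C_1,C_2>0$,*
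$$
C_1|x|^{-d}\le|A(x)|\le C_2|x|^{-d},\qquad|A'(x)|\le C_2|x|^{-1-d},\qquad0<|x|\le\pi .
$$

*Then, for every $\varepsilon>0$,*
$$
m^{-1}\log P\big(|m^{-1}(S_{n,X}-ES_{n,X})-T_n|>\varepsilon\big)\to-\infty.\tag{4.1}
$$
*Consequently, Theorems 2.1, 3.1 and 3.2 hold for $m^{-1}(S_{n,X}-ES_{n,X})$. If $\sum_j|b_{n,j}|=O(m)$, then $ES_{n,X}$ may be replaced by $\sum_jb_{n,j}$.*

**Proof.** Here $\zeta$ denotes the whole noise sequence. Define linear maps from $\ell^2(\mathbb Z)$ to $\mathbb C^\nu$ by
$$
(\mathcal F\zeta)_j=n^{-1/2}\sum_{t=1}^ne^{itu_j}\zeta_t,\qquad(V_A\zeta)_j=(\mathcal FX)_j-A(u_j)(\mathcal F\zeta)_j .
$$
The map $V_A$ is linear in $A$, and $\|\mathcal F\|\le1$, $\|V_A\|\le2\sup|A|$. By Parseval's identity, the squared norm of row $j$ of $V_A$ is
$$
\frac1{2\pi n}\int_{-\pi}^\pi|A(x)-A(u_j)|^2\,\Big|\sum_{t=1}^ne^{it(x-u_j)}\Big|^2dx.\tag{4.2}
$$

Put $V=\operatorname{diag}(1/A(u_j))V_A$ and $D=\operatorname{diag}(b_{n,j})$. Let $\sigma_j$ be the norm of row $j$ of $V$. Then $S_{n,X}-S_{n,\zeta}$ is the quadratic form in $\zeta$ with matrix
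$$
N=\operatorname{Re}(\mathcal F^*DV+V^*D\mathcal F+V^*DV).
$$
Inequality (1.6) extends to this form by truncation. To prove (4.1), it is enough to show that $\|N\|\to0$ and $\|N\|_F^2=o(m)$.

In case (i), $\|V\|=O(1)$. By (4.2) and the concentration of the Fejér kernel, $\max_j\sigma_j\to0$. Hence $\|DV\|_F^2=o(m)$. For a trigonometric polynomial $A_0$, expression (4.2) is $O(1/n)$ uniformly in $j$, so
$$
\|DV\|\le C\sup|A-A_0|+O(B_n/\sqrt n).
$$
Uniform approximation of $A$ gives $\|DV\|\to0$. Both bounds on $N$ follow.

In case (ii), use $|A(x)/A(u_j)-1|\le C|x-u_j|/u_j$ on the arc $|x-u_j|\le u_j/2$. Outside this arc, the circular distance from $x\in[-\pi,\pi]$ to $u_j$ is at least $(|x|+u_j)/5$. Thus
$$
\sigma_j^2\le\frac C{nu_j}+\frac Cn\int_{-\pi}^{\pi}\frac{1+(|x|/u_j)^{-2d}}{(|x|+u_j)^2}\,dx\le\frac Cj.\tag{4.3}
$$
Both $\|DV\|_F^2$ and $\|V^*DV\|_F$ are at most $C\sum_j|b_{n,j}|\sigma_j^2$, which tends to zero. So $\|N\|_F\to0$, and (4.1) follows.

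Finally,
$$
\Big|ES_{n,X}-\sum_jb_{n,j}\Big|\le\sum_j|b_{n,j}|(2\sigma_j+\sigma_j^2).
$$
If $\sum_j|b_{n,j}|=O(m)$, then $\sum_j|b_{n,j}|\sigma_j^2=o(m)$ in both cases. By the Cauchy–Schwarz inequality, the right side is $o(m)$. ∎

Kernel weights at $u>0$ satisfy $\sum_j|b_{n,j}|/j=O(m/n)$. So long and negative memory are covered for every bandwidth $m\to\infty$ with $m=o(n)$. Taking $K=1_{[-1/2,1/2]}$ in Theorem 3.2, and using the continuity of $f_X$ at $u$, gives (1.3).

**Remark 4.1.** The threshold $\sqrt n$ in Theorem 3.1 is exact. Take $b_{n,j}=1(j\le m)$, and let $z$ be the unit vector that is constant on the first $l=\min(m,[n/(6m)])$ coordinates and zero elsewhere. Since $tu_j\le\pi/3$ for $t\le l$ and $j\le m$, we get $U_n^2\ge ml/(2n)$. Hence $U_n\to0$ only if $m=o(\sqrt n)$.

The condition $\psi(s)\le s^2/2$ is also exact when $m/\sqrt n\to\infty$. If it fails, then $\tau(0)>1$. At $u=0$, the rate (3.3) then has slope $1/\tau(0)$ at infinity, whereas $\Lambda^*$ has slope $1$.

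When $m$ is of order $\sqrt n$, Theorem 2.1 still applies, but we have no closed form for $J$.

**Remark 4.2.** The restriction on the weights in Theorem 4.1(ii) cannot be dropped, although the central limit theorem of [16] does not need it. Let $X$ be Gaussian ARFIMA$(0,d,0)$ with $0<|d|<1/2$, and let $b_{n,j}=1(j\le m)$. By (4.3), $ES_{n,X}=m+o(m)$.

Write $I_X(u_1)/f_X(u_1)=(Y_1^2+Y_2^2)/2$, where $Y_1$ and $Y_2$ are the normalized sine and cosine coefficients. By dominated convergence, as in Hurvich and Beltrao [17], their variances tend to $\varphi(-2d)$ and $\varphi(2-2d)$, where
$$
\varphi(s)=\frac2{\pi^2}\int_{\mathbb R}\frac{|x|^s\sin^2\pi x}{(1-x^2)^2}\,dx .
$$
This function is strictly convex, and $\varphi(0)=\varphi(2)=1$ by Plancherel's theorem. So one of the two limits, say $\sigma^2$, exceeds $1$. Hence
$$
P(S_{n,X}\ge mx)\ge e^{-mx/\sigma^2-o(m)}.
$$
For large $x$, this is incompatible with the exponent $x-1-\log x$ of $S_{n,\zeta}$.

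**Example 4.1.** Let $\zeta_0$ have the contaminated normal law $0.9\,\mathcal N(0,5/9)+0.1\,\mathcal N(0,5)$. Then $5s^2/2-\log10\le\psi(s)\le5s^2/2$, so $\tau(u)=5$ for every $u$. When $m/\sqrt n\to\infty$, the chi-square exponent in (1.3) is correct only up to $x=5/4$. At $x=2$, the exponent is $1-\log2\approx0.307$ below the threshold $\sqrt n$, and $0.4+\log0.8\approx0.177$ above it.

**Example 4.2.** Let $\zeta_0$ be bounded and symmetric, with $\operatorname{Cum}_4(\zeta_0)>0$. One such law has $P(\zeta_0=\pm2)=1/8$ and $P(\zeta_0=0)=3/4$. For every $u$ with $u/\pi$ irrational, $\tau(u)$ equals
$$
\tau_\circ=\sup_{a\ne0}\frac1{\pi a^2}\int_0^{2\pi}\psi(a\sqrt2\cos s)\,ds .
$$
Expansion at $a=0$ shows that $\tau_\circ>1$. The ratio tends to $1$ as $a\to0$ and to $0$ as $|a|\to\infty$, so the supremum is attained. We have $\psi(s)\le\tau(0)s^2/2$, with strict inequality for small $s\neq0$. Hence $\tau_\circ<\tau(0)$.

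At $u=\pi/2$, the phase $\phi=\pi/4$ gives $c_t=\pm1$, so $\tau(\pi/2)=\tau(0)$. Therefore, for large $x$, the exponent in (1.3) is a discontinuous function of $u$, even for white noise.

**Example 4.3.** Let $b_{n,j}$ be the indicator of a uniformly random $m$-element subset of $\{1,\dots,\nu\}$, where $m\to\infty$ and $m=o(n/\log^4n)$. These weights are a rearrangement of the weights behind (1.3).

We use the restricted isometry theorem of Rudelson and Vershynin [19], in the form given in [14, Theorem 12.31]. For a suitable absolute constant $C$, draw $N=\lceil Cm\log^4n\rceil$ indices $j_k$ independently and uniformly from $\{1,\dots,n\}$. Then, with probability tending to one,
$$
\frac1N\sum_{k=1}^N\Big|\sum_{t=1}^ne^{itu_{j_k}}z_t\Big|^2\le2|z|^2
$$
for all $z$ with at most $m$ non-zero coordinates.

With probability tending to one, the sample contains $m$ distinct elements of $\{1,\dots,\nu\}$, and the first $m$ of them form a uniformly random subset. Hence $U_n^2\le4N/n\to0$ for a proportion $1-o(1)$ of all $m$-element sets. By Theorem 3.1, any sequence of such sets gives the rate of independent exponentials for every noise satisfying (1.4), including those of Examples 4.1 and 4.2.
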